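# The storage capacity of Hopfield networks with symmetric and sign-constrained synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fully connected network of $N$ binary neurons whose couplings are symmetric and have prescribed signs, a fraction $\rho$ of them excitatory. The cases $\rho=1$ and $\rho=0$ express Dale's law. For every $\rho$ we prove that the storage of $\alpha N$ random patterns has a sharp threshold $\alpha_c(\rho)$, and we characterize it by a linear feasibility problem on a Gaussian space. The threshold is always strictly below the value $1$ known for non-symmetric couplings, and it is at least $1/2$ under Dale's law. For $\rho=1/2$ the problem reduces to three scalar equations, which give $\alpha_c\approx0.70$. The same threshold governs the existence of the sign-constrained pseudolikelihood estimator.

## I. Introduction

Two constraints are commonly placed on the synapses of an associative memory. Symmetry gives the dynamics an energy function [1]. Fixed signs express that learning cannot turn an excitatory synapse into an inhibitory one. We ask how many patterns a network can memorize under both.

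The patterns are the columns of a matrix $X\in\{\pm1\}^{N\times P}$ with independent uniform entries. A symmetric matrix $J$ with zero diagonal *stores* them if

$$X_{i\mu}(JX)_{i\mu}>0\qquad\text{for all }i,\mu. \tag{1}$$

Each pattern is then a strict local minimum of the energy $-\frac12x^\top Jx$. The signs are prescribed by

$$S_{ij}J_{ij}\ge0\qquad\text{for all }i\ne j. \tag{2}$$

Here $S$ is symmetric with zero diagonal and independent of $X$. Its entries above the diagonal are independent, equal to $+1$ with probability $\rho$ and to $-1$ otherwise. Dale's law requires the sign of $J_{ij}$ to depend only on $j$, which in a fully connected symmetric network means $\rho\in\{0,1\}$. We let $N,P\to\infty$ with $P/N\to\alpha$, and write w.h.p. for "with probability tending to one".

**Contributions and related work —** Without symmetry, the rows of $J$ are separate perceptrons. Their capacity is $2$ for free weights [2, 3]. For sign-constrained weights Amit, Campbell and Wong found capacity $1$, whatever the signs [4]. Networks of this kind serve as models of cortical connectivity [5].

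Much less has been published on symmetric networks. Gardner, Gutfreund and Yekutieli treated strongly diluted networks by the replica method [6], and Theumann studied the connected case in an approximation [7]. With free signs, Hillar, Sohl-Dickstein and Koepsell place the capacity between $1$ and $2$ [8]. We know of no work that determines the capacity under (1) and (2) together, or shows that it is well defined.

The difficulty is that every coupling belongs to two perceptrons. The constraint matrix has order $N^4$ entries but is built from order $N^2$ random bits, so Gordon's comparison theorem [9] does not apply. Nor can the signs be removed by flipping neurons, as they can for a single perceptron.

Our first result is that the capacity exists for every $\rho$, has an exact variational characterization, and is strictly less than $1$. It concerns exact storage, with no violated constraint. Our second result is a closed formula at $\rho=1/2$. For other values of $\rho$ we obtain bounds, but no closed formula.

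The proof uses subgraph expansions as in Janson [10], which Jones and Pesenti applied to iterative algorithms [11]. The closest work in method concerns ellipsoid fitting, where [12] builds primal and dual witnesses from graph matrices and [13] proves exact feasibility through a uniform bound on dual vectors. Our fixed-point construction borrows the removal of the linear term from vector approximate message passing [14], and the convergence argument from Bolthausen [15].

## II. Main theoretical results

### A. The limiting problem

A *diagram* is a finite simple graph whose vertices are of neuron type or pattern type, with no edge between two patterns. Edges between two neurons are allowed only when $0<\rho<1$. There are two distinct roots: the left root is a neuron, and the right root has either type. Every other vertex is called *interior* and must be connected to a root by a path. Isomorphisms preserve the types and each root.

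A *strand* is a diagram with a nonempty connected interior and no edge between the roots. Every diagram is obtained in a unique way by gluing strands along the roots, and possibly adding the *root edge* that joins them.

Take independent variables $g_\sigma\sim\mathcal N(0,|\mathrm{Aut}\,\sigma|)$, one for each strand, together with $s$ distributed as $S_{12}$ and $\xi$ distributed as $X_{11}$. Define

$$\mathcal J=L^2\big(s,\ g_\sigma:\text{right root a neuron}\big),\qquad \mathcal H=L^2\big(\xi,\ g_\sigma:\text{right root a pattern}\big).$$

An element of $\mathcal J$ describes a typical coupling, and an element of $\mathcal H$ a typical local field.

For a diagram $G$, let $z_G$ be the Wick product of the $g_\sigma$ over its strands. If $G$ has the root edge, multiply by $\xi$ or by the standardized version of $s$, according to the type. The $z_G$ form orthogonal bases of the two spaces, with $\|z_G\|^2=|\mathrm{Aut}\,G|$. Exchanging the roots defines a measure-preserving involution $F\mapsto F^\top$ on $\mathcal J$. We put $\operatorname{sym}F=(F+F^\top)/2$.

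Let $G^+$ be obtained by joining the right root of $G$ to a new vertex of the opposite type, which becomes the right root. The rule $z_G\mapsto z_{G^+}$ defines isometries $A:\mathcal J\to\mathcal H$ and $B:\mathcal H\to\mathcal J$. Set

$$T_\alpha=A+\alpha^{-1/2}B^*.$$

A *solution at $\alpha$* is a nonzero $J\in\mathcal J$ such that

$$J=J^\top,\qquad sJ\ge0,\qquad \xi\,T_\alpha J\ge0\quad\text{almost surely}. \tag{3}$$

### B. The capacity

**Theorem 1 (Sharp threshold).** *Fix $\rho\in[0,1]$ and let*

$$\alpha_c(\rho)=\sup\{\alpha:\text{there is a solution at }\alpha\}.$$

1. *If $\alpha<\alpha_c(\rho)$, then w.h.p. some symmetric $J$ with zero diagonal satisfies (1) and (2), with all inequalities strict.*
2. *If $\alpha>\alpha_c(\rho)$, then w.h.p. $J=0$ is the only such matrix that satisfies (2) and the non-strict form of (1).*
3. *One has $0<\alpha_c(\rho)<1$. For $\rho\in\{0,1\}$, one has $\alpha_c(\rho)\ge1/2$.*

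### C. Balanced signs

Let $\varphi$ be the standard Gaussian density and $Q$ its tail function. Let $\lambda,\lambda'$ be independent Marchenko–Pastur variables with mean $1$ and variance $1/\alpha$. Their law is the limiting spectrum of $XX^\top/P$, including the atom at zero.

**Theorem 2 (Closed formula).** *For $\alpha\in[1/2,1]$, define $\zeta>0$ and $x\ge0$ by*

$$\mathbb E\,\frac{\lambda+\lambda'}{2\zeta+\lambda+\lambda'}=\frac12,\qquad Q(x)=\frac1{4\alpha}. \tag{4}$$

*Then $\alpha_c(1/2)$ is the unique $\alpha\in(1/2,1)$ for which*

$$4\,\mathbb E\,\frac{\lambda}{\zeta+\lambda}=1+\frac{x\,(1-Q(x))}{\varphi(x)}. \tag{5}$$

Numerically, $\alpha_c(1/2)\approx0.70$.

## III. Proof sketches

Theorem 1 follows from three propositions, whose full proofs are in the appendices. The object dual to (3) is a *certificate at $\alpha$*: a nonzero $M\in\mathcal H$ with

$$\xi M\ge0,\qquad s\operatorname{sym}T_\alpha^*M\le0. \tag{6}$$

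For matrices, $\circ$ is the entrywise product, $\langle\cdot,\cdot\rangle$ is the average of its entries, and $\|\cdot\|$ is the associated norm. The unnormalized entrywise norms are $|\cdot|_p$. We write $t_\pm=\max(\pm t,0)$.

### A. Passing to the limit

Label the neuron vertices of a diagram by $[N]$ and its pattern vertices by $[P]$. An edge then carries the corresponding entry of $X$, or of the standardized $S$. Define

$$Z_G(a,b)=\prod_{v\text{ interior}}n_v^{-1/2}\sum_{\text{labellings}}\ \prod_{\text{edges}}(\text{entry}).$$

Here $n_v\in\{N,P\}$ is the number of labels of the type of $v$. The sum runs over labellings that are injective within each type and give the roots the labels $a,b$. In the $N\times N$ case the diagonal is zero.

For a polynomial $F=\sum c_Gz_G$, put $F^{(N)}=\sum c_GZ_G$. Let $Y_N$ be random matrices, either $N\times P$ or $N\times N$ with zero diagonal. We write $Y_N\rightharpoonup Y$ if $\mathbb E\|Y_N\|^2$ is bounded and $\mathbb E\langle Y_N,F^{(N)}\rangle\to\langle Y,F\rangle$ for every polynomial $F$.

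**Proposition 1.** *If $\|Y_N\|\le1$, then along a subsequence $Y_N\rightharpoonup Y$ with $\|Y\|\le1$. Moreover:*

*(i) In the square case, $Y_N^\top\rightharpoonup Y^\top$ and $Y_NX/\sqrt N\rightharpoonup T_\alpha Y$. In the $N\times P$ case, the off-diagonal part of $(\sqrt N/P)\,Y_NX^\top$ converges in this sense to $T_\alpha^*Y$.*

*(ii) Whenever $Y_N\rightharpoonup Y$ in the square case,*

$$\mathbb E\langle S,Y_N\rangle\to\mathbb E[sY],\qquad \|(sY)_+\|^2\le\limsup\mathbb E\|(S\circ Y_N)_+\|^2 .$$

*The same holds in the $N\times P$ case with $(X,\xi)$ in place of $(S,s)$.*

### B. The limits are nonzero

A unit vector concentrated on few entries has limit zero. The next statement excludes such vectors.

**Proposition 2.** *There is $c>0$, depending on $\alpha$, such that the following hold w.h.p.*

*(a) Every symmetric $J$ with zero diagonal and $X\circ(JX)\ge0$ satisfies $|J|_1\ge cN|J|_2$. Here one constant serves all $\alpha\ge1/2$.*

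*(b) Suppose $\alpha<1$. For $M\in\mathbb R^{N\times P}$, let $\Gamma$ be the off-diagonal part of $MX^\top+XM^\top$. If $X\circ M\ge0$ and $S\circ\Gamma\le0$, then*

$$|M|_1+N^{-1/2}|\Gamma|_1\ge cN|M|_2 .$$

The main step in (b) shows that $MX^\top$ is almost orthogonal to its transpose, uniformly over all $M$ with sparse rows and columns.

### C. Sharpness

It remains to exclude an interval of $\alpha$ on which solutions and certificates coexist. We do so with a Gaussian smoothing operator that lowers $\alpha$ and makes nonnegative functions strictly positive.

**Proposition 3.** *If there is a solution at $\alpha'$, then $\alpha'\le1$, and there is no certificate at any $\alpha<\alpha'$.*

*Proof of Theorem 1, parts 1 and 2.* Suppose that the conclusion of part 2 fails with probability at least $p>0$ along a subsequence. On that event let $J_N$ be a matrix violating it, with $\|J_N\|=1$, and otherwise let $J_N=0$. By Propositions 1 and 2(a), a limit $J$ satisfies (3) and

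$$\|J\|\le1,\qquad \mathbb E[sJ]\ge cp. \tag{7}$$

So $J$ is a solution and $\alpha\le\alpha_c$. This proves part 2.

Next let $\alpha<1$, and suppose that the conclusion of part 1 fails with probability bounded below along a subsequence. On that event, Gordan's theorem of the alternative gives $M_N\neq0$ satisfying the hypotheses of Proposition 2(b). Normalize it to $\|M_N\|=1$, and put $M_N=0$ off the event. A limit $M$ satisfies (6), and Proposition 2(b) gives

$$\mathbb E[\xi M]-\mathbb E[s\operatorname{sym}T_\alpha^*M]>0 .$$

So $M$ is a certificate. By Proposition 3, this is impossible for $\alpha<\alpha_c$, and $\alpha_c\le1$. ∎

Part 3 is proved in Appendix B. For Theorem 2, Appendix D constructs both a solution and a certificate at any root of (5).

## IV. Consequences of the theorems

**The cost of symmetry —** Symmetry strictly lowers the capacity found in [4], for every $\rho$. At $\rho=1/2$ it removes half of the parameters and about $30\%$ of the patterns. The number of satisfied stability constraints per independent coupling therefore rises from $1$ to about $1.40$.

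**Locally optimal cuts —** For $\rho=1$, view each pattern as a bipartition of a weighted graph. Condition (1) says that every vertex has more weight toward its own side than toward the other. Thus $\alpha_c(1)N$ is the threshold for making random cuts simultaneously locally minimal with one nonnegative weighting. Likewise, $\alpha_c(0)N$ is the threshold for locally maximal cuts.

**Existence of the pseudolikelihood estimator —** Consider minimizing

$$\sum_{i,\mu}\log\left(1+e^{-2X_{i\mu}(JX)_{i\mu}}\right)$$

over symmetric $J$ with zero diagonal satisfying (2). Below $\alpha_c$, w.h.p. the infimum is zero and is not attained. Above $\alpha_c$, every nonzero direction in the cone makes some term diverge, so a minimizer exists. For uniform samples, ferromagnetic pseudolikelihood therefore needs at least $(1/2-o(1))N$ of them. In contrast, the ferromagnetic maximum likelihood estimator exists once every pair of spins has displayed both $(1,-1)$ and $(-1,1)$ [16], which takes $O(\log N)$ samples.

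**Unbalanced signs —** When $\rho\ne1/2$, the function $s$ has a nonzero mean. Propagating a constant through $T_\alpha$ and symmetrizing produces products of Gaussians attached to the two roots. The Gaussian construction of Appendix D then no longer closes. We have not evaluated $\alpha_c(\rho)$ in that case, and we do not know how it varies with $\rho$.

## Appendix A: Derivation of the limiting problem

**Lemma 1.** *Fix an entry, off the diagonal in the square case. At this entry, any finite family $(Z_G)$ converges to $(z_G)$ in law and in second moments.*

*Proof.* The root edge factors out and is independent of all other edges, so we may omit it. Expand the expectation of a product of several $Z_G$. A joint labelling contributes only if every edge is used at least twice. Every interior vertex lies on an edge, so every interior label is then used at least twice. After normalization, only the labellings that use each interior label exactly twice survive.

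In such a labelling, two strands that share a label share all edges at that label. Their interiors are connected, so they have the same image. The limit is therefore a sum over pairings of isomorphic strands, with weight $|\mathrm{Aut}\,\sigma|$ per pair and with no pair inside one diagram. This is Wick's formula for the $z_G$.

Hence the $Z_\sigma$ converge to the $g_\sigma$ with all moments. Also, $Z_G$ differs from the corresponding Wick polynomial in the $Z_\sigma$ by $o(1)$ in $L^2$. ∎

**Lemma 2.** *For a polynomial $F\in\mathcal J$,*

$$\mathbb E\|F^{(N)}X/\sqrt N-(T_\alpha F)^{(N)}\|^2\to0.$$

*For a polynomial $F\in\mathcal H$, the off-diagonal part of $(\sqrt N/P)F^{(N)}X^\top$ is likewise close to $(T_\alpha^*F)^{(N)}$.*

*Proof.* Take $F=z_G$ with right root $b$, and multiply by $X/\sqrt N$ or $X^\top/\sqrt P$ as appropriate. The terms in which the new index differs from all labels give $Z_{G^+}$.

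The terms in which it equals the label of an interior vertex $v$ give $n_v^{-1/2}Z_{G_v}$. In the graph $G_v$, the right root is $v$, the vertex $b$ is interior, and the edge $vb$ is added if absent and deleted if present.

If $G_v$ has no isolated interior vertex, the entries of $Z_{G_v}$ are bounded in $L^2$, because two labellings are correlated only when they have the same edge set. Such terms are negligible. The only vertex that can become isolated is $b$, and this happens exactly when $G=(G')^+$ and $v$ is the right root of $G'$. Summing over the label of $b$ then gives $(1+o(1))\sqrt{n_b/n_v}\,Z_{G'}$.

The two multiplications therefore act as $A+\alpha^{-1/2}B^*=T_\alpha$ and $B+\alpha^{1/2}A^*=\alpha^{1/2}T_\alpha^*$. ∎

*Proof of Proposition 1.* Extract a subsequence along which $\mathbb E\langle Y_N,Z_G\rangle$ converges for every $G$. By Lemma 1 the limiting functional has norm at most one, which defines $Y$. Part (i) follows from Lemma 2 by taking adjoints. The first claim of (ii) holds because $S=s^{(N)}$.

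For any polynomial $F$,

$$\langle Y_N,F^{(N)}\rangle\le\|(S\circ Y_N)_+\|\,\|F^{(N)}\|+\|Y_N\|\,\|(S\circ F^{(N)})_-\|.$$

Take expectations, apply Cauchy–Schwarz and Lemma 1, and then let $F\to s(sY)_+$ in $L^2$. The $N\times P$ case is identical. ∎

## Appendix B: Sharpness and bounds on the threshold

### 1. Basic inequalities

Call $Y$ *odd* if it lies in the closed span of the diagrams that have no root edge and in which a specified root has degree one. The ranges of $A$ and $B$ consist of odd elements. An odd $Y$ is independent of $s$, or of $\xi$. Its law is symmetric: multiplying each $g_\sigma$ by $-1$ raised to the degree of that root changes its sign. Therefore

$$\|(\pm sY)_+\|^2=\tfrac12\|Y\|^2,\qquad \langle F,Y\rangle\le\|F\|\,\|Y\|/\sqrt2\quad\text{if }sF\ge0, \tag{8}$$

and similarly with $\xi$.

**Lemma 3.** *If $sJ\ge0$ and $\xi M\ge0$, then*

$$\|B^*J\|^2\le\tfrac12\|J\|^2,\qquad\|A^*M\|^2\le\tfrac12\|M\|^2,\qquad\|\operatorname{sym}BM\|^2\ge\tfrac14\|M\|^2 .$$

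*Proof.* The first two bounds follow from (8) by duality. For the third, let $Z=BM$. Only diagrams in which both roots are leaves attached to pattern vertices contribute to $\langle Z,Z^\top\rangle$. Those in which both roots are attached to the same vertex equal their transposes, and contribute nonnegatively.

The remaining ones form $BM_1$, where $M_1$ is the part of $M$ whose left root is a leaf attached to an interior pattern vertex. Since $M_1$ is odd, (8) gives $\|M_1\|^2\le\|M\|^2/2$. Thus $\langle Z,Z^\top\rangle\ge-\|M\|^2/2$, which proves the claim. ∎

We also use the following consequence of the Hermite expansion. Let $g,g'$ be jointly Gaussian and standard, with correlation $r$. If $f$ is Lipschitz with orthonormal Hermite coefficients $f_k$, then

$$\|f(g)-f(g')\|^2=2\sum_kf_k^2(1-r^k)\le\mathbb E[f'(g)^2]\,\|g-g'\|^2-\tfrac12f_2^2\,\|g-g'\|^4. \tag{9}$$

### 2. Proof of Proposition 3

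Let $J'$ be a solution at $\alpha'$. Then $(\xi AJ')_-\le|B^*J'|/\sqrt{\alpha'}$, so (8) and Lemma 3 give $\alpha'\le1$.

Let $\Theta$ multiply $z_G$ by $-1$ raised to its number of neuron–pattern edges. It is induced by a measure-preserving map that fixes $s$ and reverses $\xi$, and it anticommutes with $T_{\alpha'}$. So $J'+\Theta J'$ is also a solution, and we may assume $\Theta J'=J'$. Put $H'=T_{\alpha'}J'$. Then $\xi H'$ is $\Theta$-invariant. Hence it is either zero, or nonzero on each of the events $\{\xi=\pm1\}$.

Let $\eta=(\alpha/\alpha')^{1/4}<1$ and define $Oz_G=\eta^{|G|}z_G$, where $|G|$ counts interior vertices. Since $OA=\eta AO$ and $OB^*=\eta^{-1}B^*O$,

$$OT_{\alpha'}=\eta\,T_\alpha O .$$

The operator $O$ is the Mehler operator that keeps $s,\xi$ fixed and resamples $g_\sigma$ with correlation $\eta^{|\sigma|}\le\eta$. It is a Markov operator followed by the Ornstein–Uhlenbeck operator with correlation $\eta$. The latter maps every nonzero nonnegative function of the Gaussians to an almost surely positive one [17].

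Suppose $M$ is a certificate at $\alpha$. With $J=OJ'$ and $H=T_\alpha J=\eta^{-1}OH'$,

$$0\le\langle H,M\rangle=\langle J,\operatorname{sym}T_\alpha^*M\rangle\le0.$$

Both integrands have constant sign, so both vanish almost surely. If $H'\ne0$, then $\xi H>0$ almost surely, which forces $M=0$. Hence $H'=0$.

Let $E$ be the set of values of $s$ on which $J'$ is not identically zero, and let $p=\mathbb P(s\in E)>0$. Restricting the argument for (8) to $\{s\in E\}$ gives $\|B^*J'\|^2\le\frac p2\|J'\|^2$. Since $H'=0$, the left side equals $\alpha'\|J'\|^2$. So $\alpha'\le p/2$.

On $\{s\in E\}$ we have $J\ne0$, and therefore $\alpha^{-1/2}\operatorname{sym}BM=-\operatorname{sym}A^*M$. As $\operatorname{sym}BM$ is independent of $s$, Lemma 3 gives $p/(4\alpha)\le1/2$. Thus $\alpha\ge p/2\ge\alpha'$, a contradiction. ∎

### 3. Proof of Theorem 1, part 3

**Positivity for $0<\rho<1$.** A certificate satisfies $\alpha^{-1/2}(s\operatorname{sym}BM)_+\le|\operatorname{sym}A^*M|$. By independence and Lemma 3, this requires $\alpha\ge\min(\rho,1-\rho)/2$. For smaller $\alpha$, the two arguments of Section III.C give first storage w.h.p., and then a solution.

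**Dale's law.** Let $\rho\in\{0,1\}$ and $\alpha<1/2$. Let $\mathcal G\subset\mathcal J$ be the closed span of the strands that lie in the range of $B$ and do not touch the left root. Choose $b>0$ so that $f(t)=t_++b$ has Gaussian second moment $1/(4\alpha)$.

The map $g\mapsto-2\sqrt\alpha\,BAf(g)$ preserves the unit sphere of $\mathcal G$. By (9) it contracts squared distances by the factor $2\alpha$, so it has a fixed point $g$. Put $V=f(g)>0$. Only the first Hermite component of $V$ has right degree one, so

$$B^*V=\tfrac12B^*g=-\sqrt\alpha\,AV,\qquad\text{that is,}\qquad T_\alpha V=0 .$$

The function $V^\top$ depends only on strands that do not touch the right root. It is independent of $V$, and it factors out of $A$ and $B^*$. Thus $sVV^\top$ is a solution, with $T_\alpha(sVV^\top)=0$.

**Strict upper bound.** Suppose $\alpha_c=1$. By part 1, for every $\alpha\in(1/2,1)$ there is a solution satisfying (7) with $p=1/2$ and a common $c$. A weak limit as $\alpha\to1$ is a solution $J$ at $\alpha=1$. Normalize it to $\|J\|=1$, and put $M=B^*J$ and $Z=BM$.

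We have $(\xi M)_+\ge(\xi AJ)_-$, where the right side has squared norm $1/2$. We also have $\|M\|^2=\langle J,Z\rangle\le\|M\|/\sqrt2$. Equality must hold in both, so

$$M=\tfrac12\big(\xi|AJ|-AJ\big),\qquad sJ=2(sZ)_+=2(sZ^\top)_+ .$$

By the last expression, $J$ involves only strands of left degree at most one. The same is then true of $Z=BB^*J$.

Call a strand *two-sided* if it touches both roots. If $|AJ|$ involved a two-sided strand, then $B(\xi|AJ|)$, and hence $Z$, would contain a strand of left degree at least two. So $|AJ|$ is a function of the one-sided strands.

Conditionally on those strands, $AJ$ is Gaussian, since each of its diagrams has at most one two-sided strand. Its conditional variance must therefore vanish, and $AJ$ has no two-sided strand. But its coefficient on the path neuron–pattern–neuron–pattern between the roots is $\langle J,B\xi\rangle=\mathbb E|AJ|/2>0$. This is a contradiction. ∎

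## Appendix C: Proof of Proposition 2

Constants $c,C$ may depend on $\alpha$. A vector is $k$-sparse if it has at most $k$ nonzero entries.

### 1. Sign matrices and part (a)

**Lemma 4.** *Let $W$ be an $m\times n$ matrix of independent uniform signs, with $m,n$ of order $N$. For each $\delta>0$ there is $\varepsilon>0$ such that, with probability $1-e^{-\Omega(N)}$:*

1. *$\|W\|_{\rm op}\le C\sqrt N$;*
2. *every submatrix with at most $\varepsilon N$ rows and columns has norm at most $\delta\sqrt N$;*
3. *$\big|\,|(Wu)_+|_2-\sqrt{m/2}\,\big|\le\delta\sqrt N$ for every $\varepsilon N$-sparse unit vector $u$;*
4. *if $|(Ww)_+|_2\le c\sqrt N|w|_2$, then $|w|_1\ge c\sqrt N|w|_2$.*

*Proof.* For fixed unit vectors, $v^\top Wu$ is subgaussian, and $|(Wu)_+|_2^2$ is a sum of independent subexponential variables of mean $1/2$. Items 1–3 follow by union bounds over nets. At fixed precision, the nets of sparse vectors have logarithmic size $O(\varepsilon\log(1/\varepsilon)N)$.

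For item 4, fix a small $\delta$ and split $w$ into its $k=\lfloor\varepsilon N\rfloor$ largest entries and a remainder of norm at most $|w|_1/\sqrt k$. By items 1 and 3, the remainder must carry a constant fraction of $|w|_2$. ∎

For part (a), let $r_i=|J_i|_2$ be the row norms. Apply item 4 to each of the matrices $(-X_{i\mu}X_{j\mu})_{\mu,\,j\ne i}$. It gives $|J_i|_1\ge c\sqrt N r_i$ for all $i$. By the symmetry of $J$,

$$c\sqrt N\,|r|_2^2\le\sum_j\sum_ir_i|J_{ij}|\le|r|_2\,|r|_1 .$$

Hence $|J|_1\ge c\sqrt N|r|_1\ge c^2N|J|_2$. For $\alpha\ge1/2$, use only the first $\lfloor N/3\rfloor$ patterns to get a common constant. ∎

### 2. A single neuron

**Lemma 5.** *Let $W$ be an $n\times P$ uniform sign matrix with $P/n\to\alpha_1\in(0,1)$. With probability $1-e^{-\Omega(n)}$, one has $|(Wy)_+|_2^2\ge cn|y|_2^2$ for all $y\ge0$.*

*Proof.* Let $Y$ be the minimum of $|(Wy)_+|_2^2$ over unit vectors $y\ge0$. Let $Y_j$ be the minimum with row $j$ deleted, attained at $y_j$. Then $0\le Y-Y_j\le(W_j\cdot y_j)^2$, and $y_j$ is independent of $W_j$. The martingale that reveals the rows thus has conditionally subexponential increments. So $|Y-\mathbb EY|\le\delta n$ with probability $1-e^{-\Omega(n)}$, for every $\delta>0$.

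It remains to exclude $\mathbb EY=o(n)$ along a subsequence. Take a network with $N=n+1$. For each $i$, let $y^i$ be a minimizer for the matrix $(S_{ij}X_{i\mu}X_{j\mu})_{j\ne i,\,\mu}$, and put $(M_N)_{i\mu}=\sqrt P\,X_{i\mu}y^i_\mu$. By Lemma 4(4), $\mathbb E\langle X,M_N\rangle\ge c$.

Proposition 1 then gives $M\ne0$ with $\xi M\ge0$ and $sT_{\alpha_1}^*M\le0$. Thus $\alpha_1^{-1/2}(sBM)_+\le|A^*M|$. By (8) and Lemma 3, this forces $\alpha_1\ge1$. ∎

### 3. Matrices with sparse rows and columns

Assume $P\le N$, and define the symmetric bilinear form $b(M,M')=\operatorname{tr}(MX^\top M'X^\top)$.

**Lemma 6.** *For every $\delta>0$ there is $\varepsilon>0$ such that w.h.p. $|b(M,M)|\le\delta N|M|_2^2$ for every $M$ whose rows and columns are all $\varepsilon N$-sparse.*

We use three known results.

- *Ellipsoid theorem* [18, Sec. 4.1]. Let $\mathcal T$ be the unit ball of a norm for which $\|(u+v)/2\|\le1-c\|u-v\|^2$ on $\mathcal T$. Let $e_n$ be its covering radius by $2^{2^n}$ balls of a second norm (one ball for $n=0$). Then there are partitions $\mathcal A_n$ of $\mathcal T$ into at most $2^{2^n}$ cells such that $\sum_n2^{n/2}\Delta_n(u)^2\le C\sup_n2^{n/2}e_n^2$ for all $u\in\mathcal T$. Here $\Delta_n(u)$ is the diameter of the cell of $u$ in the second norm.
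- *Dual Sudakov inequality* [19, Sec. 3.3]. A Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|)^2/t^2)$ balls of radius $t$ in any norm, where $g$ is standard Gaussian.
- *Hanson–Wright inequality* [20]. For fixed $M,M'$ and $u\ge1$, with probability at least $1-2e^{-u}$,

$$|b(M,M')|\le C\big(\sqrt u\,|M|_2|M'|_2+u\,\|M\|_{\rm op}\|M'\|_{\rm op}\big). \tag{10}$$

To obtain (10), note that the quadratic form in $X$ has mean $\sum M_{i\mu}M'_{i\mu}$, and that its matrix is $M'\otimes M^\top$ up to a permutation of columns.

*Proof of Lemma 6.* **Step 1: a uniformly convex body.** For a vector $v$, put $[v]^2=|v|_2^2+(\varepsilon N)^{-1/3}|v|_{3/2}^2$. Let $\mathcal T$ be the set of matrices for which the sum of $[v]^2$ over all rows and all columns is at most one.

The set $\mathcal T$ lies in the Frobenius unit ball, and it contains every matrix of the lemma with $|M|_2\le1/2$. It satisfies the hypothesis of the ellipsoid theorem with an absolute constant, by the inequality [21]

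$$\Big|\frac{u+v}2\Big|_{3/2}^2+\frac12\Big|\frac{u-v}2\Big|_{3/2}^2\le\frac{|u|_{3/2}^2+|v|_{3/2}^2}2 .$$

With $\theta=\varepsilon^{1/3}$, Hölder's inequality gives $|v|_1\le\sqrt{\theta N}\,[v]$.

**Step 2: entropy.** Let $\|\cdot\|_4$ be the Schatten 4-norm. We claim that for every $t>0$,

$$\log\mathcal N(\mathcal T,\|\cdot\|_4,t)\le\gamma N/t^4,\qquad\gamma=C\theta^{1/8}. \tag{11}$$

We may assume $t\le1$, and constant factors in the radius only change $C$.

First suppose $Nt^4\ge\theta^{-1/4}$. Take a $1/2$-net of the unit vectors on each support of size $\lceil\theta N\rceil$. Their union $\mathcal D$ satisfies $\log|\mathcal D|\le C\theta\log(1/\theta)N$. Every $v$ with $[v]\le1$ lies in $4\operatorname{conv}\mathcal D$, by the usual decomposition into blocks of decreasing entries [22, Lemma 3.1].

Let $M\in\mathcal T$, let $\Pi$ be an orthogonal projection, and put $R=(I-\Pi)M$. Adding $a\in\mathcal D$ to the range of $\Pi$ decreases $|R|_2^2$ by at least $|R^\top a|_2^2$. Summing over the columns $M_\mu$,

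$$\|R\|_4^4=\sum_\mu|R^\top M_\mu|_2^2\le16\max_{a\in\mathcal D}|R^\top a|_2^2 .$$

So at most $17/t^4$ greedy choices achieve $\|R\|_4\le t$. The same procedure on rows gives $\Pi'$ with $\|M-\Pi M\Pi'\|_4\le2t$.

The choice of $(\Pi,\Pi')$ costs entropy $C\theta\log(1/\theta)N/t^4$. A Gaussian $k\times k$ matrix has $\mathbb E\|g\|_4^4\le Ck^3$. By dual Sudakov, covering the possible $\Pi M\Pi'$ therefore costs $Ct^{-8}\le C\theta^{1/4}N/t^4$.

Now suppose $Nt^4<\theta^{-1/4}$. Since $|M|_1\le\sqrt\theta N$, keeping the $\lceil\sqrt\theta N^2\rceil$ largest entries leaves a remainder of Frobenius norm at most $\theta^{1/4}$. The support costs entropy $C\sqrt\theta\log(1/\theta)N^2$. A Gaussian matrix on this support has $\mathbb E\|g\|_4^4\le C\sqrt\theta N^3$. Dual Sudakov therefore covers the kept part and the remainder at cost $C\theta^{1/4}N^{3/2}/t^2$. Both costs are at most $C\theta^{1/8}N/t^4$, which proves (11).

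**Step 3: decomposition by rank.** For each $k\ge0$ with $2^k\le N$, choose $n(k)$ such that $\sqrt\gamma\,2^kN\le2^{n(k)}<2\sqrt\gamma\,2^kN$. By (11) and the ellipsoid theorem, the numbers $a_k=2^{k/4}\Delta_{n(k)}(M)$ satisfy

$$\sum_ka_k^2\le C\gamma^{1/4}.$$

Let $t_k$ be the $2^k$-th singular value of $M$, rounded up to a multiple of $1/N$. Put $t_k=0$ when $2^k>P$. Let $\mathcal S_t$ denote soft thresholding of singular values, and set

$$D_k=\mathcal S_{t_{k+1}}M-\mathcal S_{t_k}M,\qquad w_k=2^{k/2}t_k .$$

Then $M=\sum D_k$, $\operatorname{rank}D_k\le2^{k+1}$, $\|D_k\|_{\rm op}\le t_k$ and $\sum w_k^2\le C$.

For each cell of $\mathcal A_{n(k)}$ and each value of $(t_k,t_{k+1})$ that occurs in it, fix a representative $\hat M$. Its piece $\hat D_k$ ranges over a deterministic set of size $\exp(C\sqrt\gamma\,2^kN)$. Soft thresholding is a proximal map, hence firmly nonexpansive. For $t\in\{t_k,t_{k+1}\}$, the difference $Y=\mathcal S_tM-\mathcal S_t\hat M$ has rank at most $2^{k+2}$, so

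$$|Y|_2^2\le\operatorname{tr}Y^\top(M-\hat M)\le C2^{k/4}|Y|_2\,\|M-\hat M\|_4 .$$

Thus $|D_k-\hat D_k|_2\le Ca_k$.

**Step 4: summation.** Let $k\le l$. Since $\|X\|_{\rm op}^2\le CN$, the duality between the nuclear and operator norms gives

$$|b(D_k,D_l)|\le CNw_kw_l\,2^{-(l-k)/2}.$$

Apply (10) with $u=C\sqrt\gamma\,2^lN$ and take a union bound over all pairs of representatives. Together with $|b(M,M')|\le CN|M|_2|M'|_2$, this gives w.h.p.

$$|b(D_k,D_l)|\le CN\big(a_kw_l+w_ka_l+\gamma^{1/4}2^{(l-k)/2}w_kw_l\big).$$

Use the first bound when $l-k>\ell$ and the second otherwise. By Cauchy–Schwarz,

$$\sup_{M\in\mathcal T}|b(M,M)|\le CN\big(2^{-\ell/2}+\ell\gamma^{1/8}+2^{\ell/2}\gamma^{1/4}\big).$$

Choose $\ell$ large and then $\varepsilon$ small. ∎

### 4. Proof of part (b)

Suppose $|M|_2=1$ and $|M|_1+N^{-1/2}|\Gamma|_1\le\eta N$. In this proof, $o(1)$ tends to zero with $\eta$, uniformly for large $N$. Put $K=MX^\top$ and $\varepsilon=2\sqrt\eta$.

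Call an entry of $M$ *large* if its absolute value exceeds $1/N$, and an entry of $\Gamma$ large if its absolute value exceeds $N^{-1/2}$. The other entries have total squared norm at most $\eta$ and $\eta N$ respectively. Let $I$ be the set of rows in which $M$ or $\Gamma$ has more than $\sqrt\eta N$ large entries. Then $|I|\le\varepsilon N$. Let $M'$ consist of the large entries of $M$ in rows outside $I$, and put $K'=M'X^\top$.

**The rows in $I$ are negligible.** Lemma 4(1, 2) gives $|K_{I^c,I}|_2=o(1)\sqrt N$. For $i\in I$ and $j\notin I$, the sign condition on $\Gamma$ gives $S_{ij}K_{ij}\le|K_{ji}|$.

Apply Lemma 5 to the matrix $(S_{ij}X_{i\mu}X_{j\mu})_{j,\mu}$, with $j$ ranging over the first $\lfloor(1+\alpha)N/2\rfloor$ indices outside $I$. For small $\varepsilon$, a union bound covers all pairs $(i,I)$. Taking $y_\mu=X_{i\mu}M_{i\mu}$ gives

$$cN|M_i|_2^2\le\sum_{j\notin I}K_{ji}^2 .$$

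Summing over $i\in I$, we conclude that $|M-M'|_2=o(1)$.

**Upper bound on $K'+K'^\top$.** Let $E$ be the symmetric set of pairs $(i,j)$ such that $i=j$, or $i\in I$, or $j\in I$, or $\Gamma_{ij}$ is large. The rows of $K'$ in $I$ vanish. Every other row meets $E$ in at most $3\varepsilon N$ positions. By Lemma 4(2), $K'$ has norm $o(1)\sqrt N$ on $E$.

Outside $E$, the matrix $K'+K'^\top$ is within $o(1)\sqrt N$ of $\Gamma$, which has no large entries there. Hence

$$|K'+K'^\top|_2^2=o(1)N. \tag{12}$$

**Lower bound on $K'+K'^\top$.** Lemma 4(3), applied to the rows of $\pm M'$, gives $|K'|_2^2=(1+o(1))N$. Let $I'$ be the set of columns of $M'$ with more than $\sqrt\varepsilon N$ nonzero entries, so that $|I'|\le\sqrt\varepsilon N$. Write $M'=M^1+M^2$, where $M^1$ contains exactly these columns.

Lemma 6 gives $b(M^2,M^2)=o(1)N$. Lemma 4(1, 2) gives

$$|b(M^1,M^2)|\le|X^\top M^1|_2\,|(X^\top M^2)_{I',\cdot}|_2=o(1)N .$$

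Finally, with $Y=X^\top M^1$,

$$b(M^1,M^1)=\sum_{\mu,\nu\in I'}Y_{\mu\nu}Y_{\nu\mu}\ge-\sum_{\nu\in I'}\ \sum_{\mu\in I'\setminus\{\nu\}}Y_{\mu\nu}^2 .$$

Fix $\nu$, and put $y_i=X_{i\nu}M^1_{i\nu}\ge0$ and $W=(X_{i\nu}X_{i\mu})_{i,\,\mu\ne\nu}$. For every unit vector $u$ supported on $I'\setminus\{\nu\}$, Lemma 4(3) gives

$$\sum_\mu u_\mu Y_{\mu\nu}=y\cdot Wu\le|y|_2\,|(Wu)_+|_2\le\big(2^{-1/2}+o(1)\big)\sqrt N\,|y|_2 .$$

Thus $b(M^1,M^1)\ge-(1/2+o(1))N$, and

$$|K'+K'^\top|_2^2=2|K'|_2^2+2b(M',M')\ge(1-o(1))N .$$

For small $\eta$ this contradicts (12). ∎

## Appendix D: Derivation of the formula for $\rho=1/2$

Put $L=(\lambda+\lambda')/2$ and $f(t)=t/(\zeta+t)$, so that (4) reads $\mathbb Ef(L)=1/2$. Since $\mathbb P(L>0)\ge3/4$, this defines $\zeta$ uniquely and continuously in $\alpha$.

We have $\mathbb Ef(L)<2\,\mathbb Ef(\lambda)$, and concavity gives $\mathbb Ef(\lambda)\le\mathbb Ef(L)$. So the left side of (5) lies in $(1,2]$. The right side equals $1$ at $\alpha=1/2$ and exceeds $2$ at $\alpha=1$. Hence (5) has a root in $(1/2,1)$.

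Fix any root, write $T=T_\alpha$, and put

$$\omega=\frac1{4\alpha}=Q(x),\qquad\kappa=\omega(1-\omega),\qquad\chi=\frac1\alpha\,\mathbb E\frac\lambda{\zeta+\lambda}.$$

Equation (5) then becomes

$$(\chi-\omega)\,\varphi(x)=\kappa x. \tag{13}$$

### 1. The linear part

A *core* is either the neuron–neuron root edge alone, or a diagram glued from at least two pieces, each of which is a two-sided strand or the root edge. Let $\mathcal K_J,\mathcal K_H$ be the closed spans of the cores, and $\mathcal G_J,\mathcal G_H$ those of the two-sided strands. In $\mathcal K_J$ and $\mathcal G_J$ we keep only symmetric elements. The spaces $\mathcal G_J,\mathcal G_H$ consist of Gaussian variables.

Give pairs $(J,H)$ with $J=J^\top$ the norm $\|(J,H)\|_\zeta^2=\zeta\|J\|^2+\|H\|^2$. Let $\Pi$ be the orthogonal projection onto the graph $\{(J,TJ)\}$. The orthogonal complement of the graph consists of the pairs $(-\zeta^{-1}\operatorname{sym}T^*M,\,M)$.

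**Lemma 7.** *For $D\in\mathcal K_J$, $R\in\mathcal K_H$ and $\beta\in\mathbb R$,*

$$\Pi(D,\,R+\beta\xi)=\big(\tfrac12D,\ \omega R+\chi\beta\xi\big)+U_1D+U_2R+\beta U_3 .$$

*The maps $U_1,U_2$ are linear. The last three terms lie in $\mathcal G_J\times\mathcal G_H$ and are orthogonal in each component. The squared norm of each component of $U_1D$ is a fixed multiple of $\|D\|^2$, and likewise for $U_2R$. Moreover,*

$$\|U_1D\|_\zeta^2=\tfrac\zeta4\|D\|^2,\qquad\|U_2R\|_\zeta^2=\kappa\|R\|^2,\qquad\|U_3\|_\zeta^2=\chi(1-\chi).$$

*Proof.* Let $\mathsf L$ be the average of $T^*T$ and its conjugate by transposition. Then $\Pi(D,Y)=(J,TJ)$ with

$$J=(\zeta+\mathsf L)^{-1}(\zeta D+\operatorname{sym}T^*Y).$$

Take a core, in either orientation, and move its two roots outward along paths of neuron–pattern edges of lengths $a$ and $b$. The resulting diagram determines the oriented core and $(a,b)$, and has the same automorphisms as the core. It is a two-sided strand unless $a=b=0$.

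On these diagrams $T$ and $T^*$ change only $b$. They act as a Jacobi matrix on the half-line that does not depend on the core. An outward step from a neuron has weight $1$, and an outward step from a pattern has weight $\alpha^{-1/2}$. The conjugate of $T^*T$ acts in the same way on $a$.

Let $m(z)$ and $\tilde m(z)$ be the entries at the origin of the resolvent $(z+\text{Jacobi}^2)^{-1}$, when the origin is a neuron and a pattern respectively. Schur complements give

$$zm=\frac1{1+\tilde m},\qquad z\tilde m=\frac1{1+m/\alpha}.$$

Hence $1/m=z+\alpha/(\alpha+m)$, which is the Marchenko–Pastur equation for $\mathbb E(z+\lambda)^{-1}$. Also $1-z\tilde m=(1-zm)/\alpha$. So away from zero,the second spectral measure is $1/\alpha$ times the first. For bounded continuous $\psi$ it follows that

$$\begin{aligned}
\langle D,\psi(\mathsf L)D\rangle&=\mathbb E[\psi(L)]\,\|D\|^2,\\
\langle\operatorname{sym}T^*R,\psi(\mathsf L)\operatorname{sym}T^*R\rangle&=\tfrac1{2\alpha}\mathbb E[\lambda'\psi(L)]\,\|R\|^2=\tfrac1{2\alpha}\mathbb E[L\psi(L)]\,\|R\|^2,\\
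\langle T^*\xi,\psi(\mathsf L)T^*\xi\rangle&=\tfrac1\alpha\mathbb E[\lambda\psi(\lambda)].
\end{aligned}$$

The factor $1/2$ in the second line arises because $T^*R$ and its transpose generate orthogonal subspaces, with $a$ even and odd respectively. In the third line, the paths joining the two roots form a single half-line with origin $\xi$, and the even paths are symmetric.

Taking $\psi(t)=1/(\zeta+t)$ gives the coefficients $1/2$, $\omega$ and $\chi$. The same identities show that the component norms are fixed multiples of the input norms. The three families of diagrams are disjoint, which gives orthogonality. Finally, if an orthogonal projection sends $w$ to $qw+U$ with $U\perp w$, then $\|U\|^2=q(1-q)\|w\|^2$. ∎

### 2. Proof of Theorem 2

For $(u,v)\in\mathcal G_J\times\mathcal G_H$, define

$$J=2s(su)_+,\quad\tilde J=2s(su)_-,\quad H=\frac{\xi\,(\xi v+x\|v\|)_+}{1-\omega},\quad M=\frac{\xi\,(\xi v+x\|v\|)_-}{\omega}.$$

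Since $\rho=1/2$, the variable $s$ is itself the root edge. Therefore $D=J+\tilde J=2s|u|$ lies in $\mathcal K_J$, and $J=D/2+u$.

Similarly, $H+M=\|v\|\,\xi\,h(\xi v/\|v\|)$, read as zero if $v=0$, where

$$h(t)=\frac{(t+x)_+}{1-\omega}+\frac{(t+x)_-}{\omega}.$$

Under the standard Gaussian law, $\mathbb Eh=\varphi(x)/\kappa$, $\mathbb Eh'=0$ and $\mathbb Eh'^2=1/\kappa$. The first Hermite coefficient vanishes, so

$$H+M=\beta\xi+R,\qquad\beta=\|v\|\varphi(x)/\kappa,\qquad R\in\mathcal K_H .$$

We have $(1-\omega)H-\omega M=v+x\|v\|\xi$. Combined with (13), this gives

$$H=\omega R+\chi\beta\xi+v,\qquad M=(1-\omega)R+(1-\chi)\beta\xi-v. \tag{14}$$

By Lemma 7, $\Pi(J+\tilde J,H+M)=(J,H)$ holds exactly when $(u,v)$ is a fixed point of

$$\Psi(u,v)=U_1D+U_2R+\beta U_3 .$$

Because $HM=0$, equation (14) implies $\kappa\|R\|^2+\chi(1-\chi)\beta^2=\|v\|^2$. Also $\|D\|^2=4\|u\|^2$. Thus $\Psi$ preserves $\|\cdot\|_\zeta$. Both $\|R\|^2$ and $\beta^2$ are fixed multiples of $\|v\|^2$, so by Lemma 7, $\Psi$ transforms the pair $(\zeta\|u\|^2,\|v\|^2)$ by a fixed $2\times2$ stochastic matrix. A stationary probability vector of that matrix defines a product of two spheres that $\Psi$ maps into itself.

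On this product $\beta$ is constant. For two of its points at distance $d$, Lemma 7 and (9) give

$$\|\Psi(u,v)-\Psi(u',v')\|_\zeta^2=\zeta\big\||u|-|u'|\big\|^2+\kappa\|R-R'\|^2\le d^2-cd^4$$

for some $c>0$. Here we used $\kappa\,\mathbb Eh'^2=1$, and that $|\cdot|$ and $h$ are convex and not affine, so their second Hermite coefficients are nonzero. The diameters of the successive images of the product therefore tend to zero. By completeness, $\Psi$ has a fixed point.

At the fixed point,

$$H=TJ,\qquad\operatorname{sym}T^*M=-\zeta\tilde J .$$

If $u=0$, the first equation forces $v=0$. If $v=0$, the second forces $u=0$. The fixed point has norm one, so both are nonzero. Hence $J$ is a solution at $\alpha$ and $M$ is a certificate at $\alpha$.

The solution gives $\alpha\le\alpha_c(1/2)$. The certificate and Proposition 3 give $\alpha\ge\alpha_c(1/2)$. Every root of (5) therefore equals $\alpha_c(1/2)$. ∎

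## Appendix E: Numerical evaluation

The Marchenko–Pastur equation gives

$$m(z)=\frac{2\alpha}{\alpha z+\alpha-1+\sqrt{(\alpha z+\alpha-1)^2+4\alpha z}} .$$

The first equation in (4) reads $2\zeta\,\mathbb E\,m(2\zeta+\lambda)=1/2$, and the left side of (5) is $4(1-\zeta m(\zeta))$. Five-point Gauss–Chebyshev quadrature for the remaining integral yields:

| $\alpha$ | $\zeta$ | $x$ | left side of (5) | right side of (5) |
|---|---|---|---|---|
| 0.69 | 0.608 | 0.352 | 1.619 | 1.599 |
| 0.70 | 0.614 | 0.366 | 1.625 | 1.631 |

Interpolation gives $\alpha_c(1/2)\approx0.698$. These decimals are not certified, and no proof uses them.
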